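\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lema}[teor]{Lemma}
\newtheorem{coro}[teor]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[teor]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\tail}{\overline\Pi}
\newcommand{\eps}{\varepsilon}

\title{Creeping ruin for L\'evy processes\\ and an arbitrary continuous boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies ruin by creeping when a L\'evy surplus process must stay above a deterministic boundary that is only assumed to be continuous. We show that a process of unbounded variation which creeps downwards through fixed levels does so through every continuous boundary, with positive probability in every time interval, from almost every initial capital. If the process has transition densities, this holds for every initial capital, and the expected discounted terminal value at creeping ruin depends continuously on the boundary. The proof replaces fluctuation identities by an occupation inequality that is uniform over all boundaries. For a process with a Gaussian part and L\'evy measure $\Pi$, we then compare the creeping time with the ruin time of the Gaussian part alone. The two laws are equivalent for every continuous boundary if and only if $\int_0^1(\int_{|z|\le r}z^2\,\Pi(dz))^2\,dr/r<\infty$. Otherwise they are mutually singular for almost every Brownian boundary.
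\end{abstract}

\section{Introduction}

A L\'evy surplus process can be ruined in two ways. A claim may carry it below zero, or it may pass zero continuously, which is called creeping. Dufresne and Gerber \cite{DG} separated the two causes in the perturbed compound Poisson model. Following work on dividend problems with a payment at ruin \cite{Lo,LR}, Zhu \cite{Zhu} made the distinction part of the objective by granting a salvage value only at creeping ruin. He considered spectrally negative processes with a Gaussian part and a finite, completely monotone L\'evy measure, and proved that a threshold strategy is optimal under restrictions on the parameters.

That model interprets creeping as ruin caused by volatility and not by claims. The interpretation raises two questions as soon as the ruin level moves, as it does under a dividend schedule, a capital requirement or an independent liability. Is the ability to creep a property of the process, or does it depend on the boundary being flat? And are the possible dates of creeping ruin determined by the Gaussian part alone? Both questions are elementary when there is a Gaussian part and the L\'evy measure is finite. The difficulty comes from infinitely many small claims, any of which may cross the boundary just before the surplus reaches it.

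For a fixed level the theory is complete. Millar \cite{Mi} and Vigon \cite{Vi} determined which processes creep, and Griffin and Maller \cite{GM} described the creeping time. Kyprianou and Loeffen \cite{KL} computed the creeping probability under a threshold strategy. The closest work to ours is that of Chaumont and Pellas \cite{CP}. They give a formula for creeping through a monotone curve at a time when the process is at its running extremum, assuming that the ladder process has a continuous renewal density. They also explain why a computation of this kind is unlikely for a general continuous curve. For such curves even the Brownian ruin time may have a singular law \cite{KW}. In the related setting of fixed $C^{1,1}$ domains, Park \cite{Pa} compared the creeping position of certain subordinate Brownian motions with surface measure.

In this article $X=(X_t)_{t\ge0}$ is a real L\'evy process with $X_0=0$ and generator
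\[
\mathcal Gh(x)=\frac{\sigma^2}{2}h''(x)+\gamma h'(x)+\int_{\RR}\big[h(x+z)-h(x)-zh'(x)1_{\{|z|\le1\}}\big]\Pi(dz).
\]
Jumps of both signs are allowed, and the negative ones are the claims. A \emph{boundary} is any continuous function $f:[0,\infty)\to\RR$ with $f(0)=0$. Under $\PP_x$, $x>0$, the surplus and the ruin time are
\[
U_t=x+X_t-f(t),\qquad \tau=\inf\{t>0:U_t<0\}.
\]
Our object is the defective law of the creeping time,
\begin{equation}\label{kappa}
\kappa_x^f(E)=\PP_x(\tau\in E,\ U_\tau=0),\qquad E\subset(0,\infty).
\end{equation}
A terminal value $S(t)$ paid at creeping ruin has expected present value $\int e^{-qt}S(t)\,\kappa_x^f(dt)$. When $\sigma>0$, we write $\omega_x^f$ for the measure \eqref{kappa} with $X$ replaced by $\sigma B$, where $B$ is a standard Brownian motion.

Theorem \ref{T1} answers the first question. Among processes of unbounded variation, Vigon's test for fixed levels is also the test for creeping through all continuous boundaries, from almost every initial capital. The boundary need not be monotone, of bounded variation or H\"older continuous. Theorem \ref{T2} answers the second question when $\sigma>0$. The measures $\kappa_x^f$ and $\omega_x^f$ have the same null sets for all $f$ exactly when the variance of the small jumps satisfies a square Dini condition. Conditions of this type are familiar from Kakutani's theorem \cite{Ka} and from elliptic measure \cite{FJK}.

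Neither scale functions nor the Wiener--Hopf factorization apply to $X-f$. Our main tool is instead Proposition \ref{occ}, which bounds the time that $X-f$ spends near its running minimum, with a constant independent of $X$ and $f$. Suppose that this time were large. Then there would be many pairs of visits between which the minimum hardly moves. An upward push inserted at the first visit of a pair turns it into a last exit time. Last exit times are unique, so there cannot be many such pairs. The comparison with $\omega_x^f$ rests on a total variation estimate, also uniform in $f$, and on a time reversal at a Brownian boundary.

The paper is organized as follows. Section \ref{S2} collects preliminary facts. Section \ref{S3} states and proves the main results. Section \ref{S4} gives examples and Section \ref{S5} concludes. Two technical lemmas are proved in the appendix.

\section{Preliminaries on creeping}\label{S2}

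Let $\nu$ be the restriction of $\Pi$ to $(0,1]$. For $y>0$ put
\[
\tail(y)=\Pi((-\infty,-y)),\qquad Q(y)=\sigma^2+\int_{(0,y]}z^2\,\nu(dz),\qquad A(y)=Q(y)+y\int_{(y,\infty)}z\,\nu(dz).
\]
The function $A$ is continuous and $A(y)/y$ is non-increasing. We shall refer to the following two conditions:
\begin{gather}
X\text{ has unbounded variation, and }\int_0^1\frac{y\,\tail(y)}{A(y)}\,dy<\infty;\tag{V}\label{V}\\
X_t\text{ has a density for every }t>0.\tag{D}\label{D}
\end{gather}
Both hold whenever $\sigma>0$. The next lemma is due to Millar \cite{Mi} and Vigon \cite{Vi}; see also \cite[Section 7.5]{Ky}.

\begin{lema}\label{MV}
Let $f=0$. If $X$ has bounded variation and positive drift, then $\kappa^0_x=0$ for all $x>0$. If $X$ has unbounded variation, then $\kappa_x^0\neq0$ for all $x>0$ when \eqref{V} holds, and $\kappa_x^0=0$ for all $x>0$ when it fails.
\end{lema}

\begin{rem}\label{remA}
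Under \eqref{V}, $A(y)/y\to\infty$ as $y\downarrow0$. Otherwise $\sigma=0$, $\int z\,\nu(dz)<\infty$ and $\int_0^1\tail(y)\,dy<\infty$, so that $X$ has bounded variation. For $\sigma=0$, Vigon's test is usually written with the denominator $\int_0^y\int_u^1\Pi((z,\infty))\,dz\,du$. This lies between $A(y)/2$ and $A(y)+O(y)$, and by the same observation it gives the same test.
\end{rem}

\begin{lema}\label{touch}
Assume \eqref{D}. Then, $\PP_x$-almost surely, $\inf_{[0,t]}U\ne0$ for every rational $t$, and no jump of $U$ starts or ends at $0$.
\end{lema}

\begin{proof}
If $\inf_{[0,t]}U=0$, then $U_s=-\inf_{u\in[s,t]}(U_u-U_s)$ for some rational $s\in(0,t)$. The two sides are independent and $U_s$ has no atoms, so this has probability zero. The second assertion follows from the compensation formula, since $\PP_x(U_t=0)=\PP_x(U_t+z=0)=0$ for all $t>0$ and $z$.
\end{proof}

\begin{lema}\label{steer}
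Let $X$ have unbounded variation, let $t>0$, and let $\Gamma\subset(0,\infty)$ have positive Lebesgue measure. Then $\PP_x(\tau>t,\ U_t\in\Gamma)>0$ for almost every $x>0$. Under \eqref{D} this holds for every $x>0$, and the null sets of $\kappa_x^f$ do not depend on $x$.
\end{lema}

\begin{proof}
A real L\'evy process of unbounded variation stays in any neighbourhood of $0$, up to any fixed time, with positive probability \cite{Si}. Apply this to the processes $X_u-bu$, $b\in\RR$, and approximate by piecewise linear functions. It follows that $X$ stays uniformly close to any given continuous path from $0$ with positive probability.

Suppose that at a time $s<t$ the surplus is distributed according to a non-zero finite absolutely continuous measure $\mu$ on $(0,\infty)$. We may assume that $\mu$ and $\Gamma$ are carried by $[3\eps,1/\eps]$. The function $w\mapsto\mu(\Gamma-w)$ is continuous with positive integral, so it is positive on some interval $(w_0-\eps',w_0+\eps')$ with $\eps'\le\eps$. With positive probability, the path $(U_u-U_s)_{s\le u\le t}$ stays within $\eps'$ of the linear path from $0$ to $w_0$. This path is independent of $U_s$, so with positive probability we also have $U_t\in\Gamma$. In that case $U\ge\eps$ on $[s,t]$.

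For the first assertion, take $s=0$ and let $\mu$ be Lebesgue measure on a bounded part of the exceptional set. Under \eqref{D}, take $s>0$ small and $\mu=\PP_x(\tau>s,\ U_s\in\cdot)$.

Finally, assume \eqref{D} and let $\kappa_x^f(E)>0$. For some $t>0$, the values of $U_t$ from which creeping in $E$ has positive probability form a set $\Gamma$ of positive Lebesgue measure. Every other initial capital leads to $\Gamma$ with positive probability.
\end{proof}

All initial capitals can be treated at once by means of the record process and the reflected process,
\[
M_t=\sup_{s\le t}\,(f(s)-X_s),\qquad R_t=M_t-f(t)+X_t\ge0 .
\]
Indeed, $\tau=\inf\{t:M_t>x\}$. For a fixed horizon $T>0$, define
\[
G(y)=\EE\int_0^T1_{\{R_t\le y\}}\,dt.
\]
This function is non-decreasing, right-continuous and at most $T$.

\begin{lema}\label{record}
If $\EE M_T<\infty$, then for all $\eps,r>0$,
\begin{gather}
\int_0^\infty\kappa_x^f((0,T])\,dx=\EE M_T-\int_0^\infty\tail(y)G(y)\,dy,\label{rec1}\\
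\int_0^\infty\PP_x(\tau\le T,\ -\eps\le U_\tau<0)\,dx\le\int_0^r\tail(y)G(y)\,dy+T\eps\,\tail(r).\label{rec2}
\end{gather}
\end{lema}

\begin{proof}
A capital $x<M_T$ is ruined by creeping unless $x\in[M_{t-},M_t)$ for some $t\le T$. In the latter case $\tau=t$ and $U_\tau=x-M_t$. A claim of size $z$ at time $t$ raises $M$ by $(z-R_{t-})^+$. The compensation formula therefore gives, for $\eps\in(0,\infty]$,
\[
\int_0^\infty\PP_x(\tau\le T,\ -\eps\le U_\tau<0)\,dx=\EE\sum_{t\le T}(\Delta M_t\wedge\eps)=\EE\int_0^T\!\!\int_{R_t}^{R_t+\eps}\tail(y)\,dy\,dt.
\]
Take $\eps=\infty$ for \eqref{rec1}, and split the inner integral at $y=r$ for \eqref{rec2}.
\end{proof}

\section{Main results}\label{S3}

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

\subsection{Creeping conditions for continuous boundaries}

\begin{teor}\label{T1}
For a real L\'evy process $X$, the following are equivalent.
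\begin{itemize}
\item[(i)] Condition \eqref{V} holds; that is, $X$ has unbounded variation and creeps downwards through fixed levels.
\item[(ii)] For every continuous boundary $f$ and almost every $x>0$, the measure $\kappa_x^f$ charges every non-empty open interval of $(0,\infty)$.
\end{itemize}
If \eqref{V} and \eqref{D} hold, in particular if $\sigma>0$, then (ii) holds for every $x>0$. In that case, for $x>0$, $q>0$ and bounded continuous $S$, the map
\[
f\longmapsto\int_0^\infty e^{-qt}S(t)\,\kappa_x^f(dt)
\]
is continuous under locally uniform convergence of boundaries.
\end{teor}

\begin{teor}\label{T2}
Let $\sigma>0$ and $v(r)=\int_{|z|\le r}z^2\,\Pi(dz)$. Consider the condition
\begin{equation}\label{dini}
\int_0^1v(r)^2\,\frac{dr}{r}<\infty.
\end{equation}
\begin{itemize}
\item[(i)] If \eqref{dini} holds, then $\kappa_x^f$ and $\omega_x^f$ are mutually absolutely continuous for every continuous boundary $f$ and every $x>0$.
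\item[(ii)] If \eqref{dini} fails, then for almost every path $f$ of a Brownian motion with variance $\sigma^2$, the non-zero measures $\kappa_x^f$ and $\omega_x^f$ are mutually singular for every $x>0$.
\end{itemize}
\end{teor}

\begin{rem}
By Minkowski's inequality, \eqref{dini} holds if $\int_{|z|<1}z^2\sqrt{\log(1/|z|)}\,\Pi(dz)<\infty$. This covers every process whose jump part has Blumenthal--Getoor index less than $2$. By conditioning, Theorem \ref{T1} also yields creeping through any continuous random boundary independent of $X$, such as a fractional Brownian motion.
\end{rem}

The results pass to the bounded-rate dividend strategies of \cite{Zhu}.

\begin{coro}
Let $\sigma>0$ and $q>0$, and let $f$ be a continuous boundary. Suppose that dividends are paid out of $U$ at a progressively measurable rate with values in $[0,\delta]$. Then creeping ruin has positive probability in every time interval. If \eqref{dini} holds, a Borel terminal value $S(t)\ge0$ paid at creeping ruin has positive expected present value if and only if $\int S\,d\omega_x^f>0$.
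\end{coro}

\begin{proof}
Let $L$ be the cumulative dividends. By Girsanov's theorem, on each bounded time interval there is an equivalent measure under which $X-L$ has the law of $X$. So the law of the controlled creeping time has the same null sets as $\kappa_x^f$, and Theorems \ref{T1} and \ref{T2} apply.
\end{proof}

\subsection{An occupation bound for the reflected process}

\begin{prop}\label{occ}
Let $X$ be any L\'evy process and $f$ any continuous boundary. Let $\beta>0$ satisfy $TA(\beta)\le\beta^2$. Then
\begin{equation}\label{main}
A(y)\,G(y)\le C\,y\,(\EE M_T+\beta),\qquad y>0.
\end{equation}
\end{prop}

Put $K=\EE M_T+\beta$, which we may assume finite. For $y\ge\beta$ the bound is immediate, since
\begin{equation}\label{top}
A(y)G(y)/y\le TA(\beta)/\beta\le\beta\le K.
\end{equation}

For smaller $y$ we use two observations. First, let $\lambda$ be a random finite measure on $[0,T]$ and let $0<r\le\beta$. Cover $[0,M_T]$ by at most $(M_T+\beta)/r$ intervals of length $r$. Applying the Cauchy--Schwarz inequality, first to the sum over these intervals and then to the expectation, we get
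\begin{equation}\label{pigeon}
\EE\iint1_{\{|M_s-M_t|\le r\}}\lambda(ds)\lambda(dt)\ \ge\ \EE\,\frac{r\,\lambda([0,T])^2}{M_T+\beta}\ \ge\ \frac rK\,\big(\EE\lambda([0,T])\big)^2.
\end{equation}

Second, suppose that $X'-X$ is non-decreasing, vanishes before time $t$, and equals $z$ at a time $u\ge t$. The record process of $X'$ satisfies $M_{t-}\le M'_u\le M_u$. Hence its reflected process satisfies
\begin{equation}\label{push}
R_u+z-(M_u-M_{t-})\le R'_u\le R_u+z.
\end{equation}
At a fixed time $t>0$ we have $M_{t-}=M_t$ and $R_{t-}=R_t$ almost surely.

\begin{lema}\label{big}
If $0<2y<w\le\beta$, then $G(y)^2\int_{(2y,w]}z\,\nu(dz)\le4K\,G(2w)$.
\end{lema}

\begin{proof}
For $t<s\le T$ and $z\in(2y,w]$, let
\[
\Omega_{t,s,z}=\{R_t\le y,\ R_s\le y,\ M_s-M_t\le z/2\}.
\]
By \eqref{pigeon} with $\lambda(dt)=1_{\{R_t\le y\}}dt$,
\[
\iint_{t<s\le T}\PP(\Omega_{t,s,z})\,dt\,ds\ge\frac{z\,G(y)^2}{4K}.
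\]
On $\Omega_{t,s,z}$, add to $X$ a jump of size $z$ at time $t$. By \eqref{push}, the new reflected process satisfies
\[
R'_{t-}\le y,\qquad R'_{u-}\ge z/2>y\ \text{ for }t<u\le s,\qquad R'_s\le2w.
\]
For a given path and a given $s$, at most one time $t<s$ has $R'_{t-}\le y$ and $R'_{u-}>y$ for all $u\in(t,s]$. The Mecke formula \cite[Theorem 4.1]{LP} converts the integral over an added jump into the expected sum over the jumps of $X$. It therefore gives
\[
\int_0^s\!\int_{(2y,w]}\PP(\Omega_{t,s,z})\,\nu(dz)\,dt\le\PP(R_s\le2w).
\]
Integrate over $s\in[0,T]$.
\end{proof}

The Gaussian part and the small jumps need the same argument with the push spread over a block of time.

\begin{lema}\label{small}
For all $y>0$, $Q(y)G(y)\le CKy$.
\end{lema}

\begin{proof}
Fix $y<\beta$ with $Q(y)>0$, and put $\ell=8y^2/Q(y)$. Let $\eta$ be an independent subordinator with drift $\sigma^2/y$ and L\'evy measure $(z/y)1_{\{z\le y\}}\nu(dz)$. Then $\EE\eta_\ell=8y$ and $\operatorname{Var}\eta_\ell\le8y^2$.

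Adding $\eta$ gives the Gaussian part a drift, and multiplies the intensity $\nu$ by $1+z/y$ on $(0,y]$. By Girsanov's theorem \cite[Section 33]{Sa}, the law of $X+\eta$ on $[0,\ell]$ has a density $\Phi$ with respect to that of $X$, and
\[
\EE\,\Phi(X+\eta)=\EE\,\Phi(X)^2=\exp(\ell Q(y)/y^2)=e^8.
\]
Call the pair $(X,\eta)$ on $[0,\ell]$ \emph{good} if $3y<\eta_\ell<13y$ and $\Phi(X+\eta)\le10e^8$. This has probability at least $1-\frac8{25}-\frac1{10}>\frac12$, and
\begin{equation}\label{dom}
\PP(\text{good},\ X+\eta\in\cdot\,)\le10e^8\,\PP(X\in\cdot\,).
\end{equation}

Fix $\theta\in(0,\ell)$ and let $t_i=\theta+i\ell$, $i\ge0$. Attach an independent copy $\eta^i$ of $\eta$ to the block $[t_i,t_{i+1}]$. Put
\[
n_\theta(w)=\sum_{t_i\le T}\PP(R_{t_i}\le w),\qquad\text{so that}\qquad\int_0^\ell n_\theta(w)\,d\theta=G(w).
\]
Mark the index $i$ if $t_i\le T$, $R_{t_i}\le y$, and the increments of $X$ on block $i$ form a good pair with $\eta^i$. The expected number of marks lies between $n_\theta(y)/2$ and $n_\theta(y)$.

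Suppose that $i<j$ are marked and $M_{t_j}-M_{t_i}\le y$. Let $X'_t=X_t+\eta^i_{(t-t_i)^+\wedge\ell}$. By \eqref{push},
\[
R'_{t_i}\le y,\qquad R'_{t_k}>y\ \text{ for }i<k\le j,\qquad R'_{t_j}\le14y.
\]
For fixed $j$, these sets of paths are disjoint as $i$ varies. By \eqref{dom} and the independence of the blocks, the expected number of such pairs is at most $10e^8n_\theta(14y)$. Now apply \eqref{pigeon} with $r=y$ to the counting measure of the marked times. This gives
\[
\frac{y\,n_\theta(y)^2}{4K}\le n_\theta(y)+20e^8\,n_\theta(14y).
\]
Averaging over $\theta$ and using Jensen's inequality, we obtain $G(y)^2Q(y)/y\le CK\,G(14y)$.

Put $\alpha(y)=Q(y)G(y)/(Ky)$. Since $Q$ is non-decreasing, we have shown that $\alpha(y)^2\le C_0\,\alpha(14y)$ for $y<\beta$, with an absolute constant $C_0\ge1$. By \eqref{top}, $\alpha\le1$ on $[\beta,\infty)$. Induction on $k$ gives $\alpha\le C_0$ on $[14^{-k}\beta,\infty)$ for every $k$.
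\end{proof}

\begin{proof}[Proof of Proposition \ref{occ}]
Fix $y<\beta$ with $G(y)>0$. Define
\[
y_j=\inf\{u\ge y:G(u)\ge2^jG(y)\},\qquad\inf\emptyset=\infty.
\]
Then $y_0=y$, and $G(y_j)\ge2^jG(y)$ whenever $y_j$ is finite. Also $y_j=\infty$ for large $j$. We bound the integral of $z\,\nu(dz)$ over $(y_j,y_{j+1}\wedge\beta]$ in three parts.
\begin{itemize}
\item The part with $z\le2y_j$ is at most $Q(2y_j)/y_j\le CK/G(y_j)$, by Lemma \ref{small}.
\item The part with $z\ge y_{j+1}/2$ is empty if $y_{j+1}=\infty$. Otherwise it is at most $2Q(y_{j+1})/y_{j+1}\le CK/G(y_{j+1})$.
\item The part with $2y_j<z<y_{j+1}/2$ is at most $4K\,2^{j+1}G(y)/G(y_j)^2$, by Lemma \ref{big}, because $G(2w)<2^{j+1}G(y)$ for $2w<y_{j+1}$.
\end{itemize}
Each part is at most $CK2^{-j}/G(y)$. Summing over $j$ gives $\int_{(y,\beta]}z\,\nu(dz)\le CK/G(y)$. Moreover,
\[
\int_{(\beta,\infty)}z\,\nu(dz)\le A(\beta)/\beta\le\beta/T\le K/G(y).
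\]
Together with Lemma \ref{small} and the definition of $A$, this proves \eqref{main}.
\end{proof}

\subsection{Verification of Theorem \ref{T1}}

Assume (ii). If $X$ had bounded variation with drift $b$, the boundary $f(t)=(b-1)t$ would contradict Lemma \ref{MV}. So $X$ has unbounded variation, and the boundary $f=0$ gives \eqref{V}.

For the converse we need a lower bound on the fluctuations of $X$.

\begin{lema}\label{fluct}
If $X$ has bounded jumps and $TA(\beta)=\beta^2$, then $\EE|X_T-\EE X_T|\ge c\beta$.
\end{lema}

\begin{proof}
By Jensen's inequality, it suffices to find an independent centred component $Y$ of $X_T$ with $\EE|Y|\ge c\beta$.

Suppose that $TQ(\beta)\ge\beta^2/2$. Let $Y$ consist of the Gaussian part and the compensated jumps in $(0,\beta\wedge1]$. Then $\EE Y^2\ge\beta^2/2$ and $\EE Y^4\le4\beta^4$, and H\"older's inequality gives the bound.

Otherwise $T\int_{(\beta,1]}z\,\nu(dz)\ge\beta/2$, while $T\nu((\beta,1])\le1$. Let $Y$ be the compensated sum of the jumps in $(\beta,1]$. With probability at least $1/e$ there are no such jumps, and then $Y\le-\beta/2$.
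\end{proof}

\begin{proof}[Proof that (i) implies (ii)]
Fix $0<t'<t''$. With positive probability, $X$ has no jump of absolute size greater than $1$ before time $t''$. Deleting these jumps preserves \eqref{V} and \eqref{D}, so we may assume that there are none.

Divide $[t',t'']$ into intervals of equal length $T$. One of them, $[t_0,t_0+T]$, satisfies
\[
f(t_0+T)-f(t_0)\ge-T\,\frac{|f(t'')-f(t')|}{t''-t'}.
\]
Form $M$ and $G$ from the boundary $\tilde f=f(t_0+\cdot)-f(t_0)$, and let $\beta$ solve $TA(\beta)=\beta^2$. As $T\to0$ we have $\beta\to0$, and $\beta/T=A(\beta)/\beta\to\infty$ by Remark \ref{remA}. Hence, for small $T$, Lemma \ref{fluct} gives
\[
\EE M_T\ge\EE(\tilde f(T)-X_T)^+\ge\tfrac12\EE|X_T-\EE X_T|-O(T)\ge c\beta.
\]
Proposition \ref{occ} and the bound $G\le T$ now yield
\[
\frac1{\EE M_T}\int_0^\infty\tail(y)G(y)\,dy\le C\int_0^1\tail(y)\min\Big\{\frac T\beta,\frac{y}{A(y)}\Big\}\,dy.
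\]
By \eqref{V} and dominated convergence, the right-hand side tends to $0$ with $T$.

Fix $T$ for which it is less than $1$. By \eqref{rec1}, the set $\Gamma=\{u>0:\kappa_u^{\tilde f}((0,T])>0\}$ has positive Lebesgue measure. Lemma \ref{steer} and the Markov property at $t_0$ give $\kappa_x^f([t',t''])>0$ for almost every $x$, and for every $x$ under \eqref{D}. It suffices to consider rational $t'$ and $t''$.
\end{proof}

\begin{proof}[Proof of the continuity]
Assume \eqref{V} and \eqref{D}, and let $f_n\to f$ locally uniformly. Write $U^n$ and $\tau_n$ for the corresponding surpluses and ruin times. By Lemma \ref{touch}, almost surely $M_t<x$ for $t<\tau$ and $M_t>x$ for $t>\tau$. Hence $\tau_n\to\tau$.

Let $\tau<\infty$. If $U_\tau<0$, the same lemma gives $M_{\tau-}<x$, so that $\tau_n=\tau$ and $U^n_{\tau_n}<0$ for large $n$. If $U_\tau=0$, then $X$ is continuous at $\tau$ and $U^n_{\tau_n}\to0$. It is therefore enough to show, for each $T$, that
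\begin{equation}\label{unif}
\lim_{\eps\downarrow0}\ \sup_n\ \PP_x(\tau_n\le T,\ -\eps\le U^n_{\tau_n}<0)=0.
\end{equation}

Fix $\eta>0$. Delete the claims above a size so large that these probabilities change by at most $\eta$. Choose $s>0$ with $\sup_n\PP_x(\tau_n\le s)\le\eta$. Then choose $b$ such that the law of $X_s$ is at most $b$ times Lebesgue measure, apart from a mass $\eta$. For the boundaries $f_n(s+\cdot)-f_n(s)$, the quantities $\EE M_T+\beta$ are bounded by some $K'<\infty$. By the Markov property, \eqref{rec2} and \eqref{main}, the supremum in \eqref{unif} is at most
\[
3\eta+b\Big(CK'\int_0^r\frac{y\,\tail(y)}{A(y)}\,dy+T\eps\,\tail(r)\Big).
\]
Let $\eps$, $r$ and $\eta$ tend to $0$, in this order.
\end{proof}

\subsection{Verification of Theorem \ref{T2}(i)}

After dividing $X$, $f$ and $x$ by $\sigma$, we assume from now on that $\sigma=1$. Write $\mathcal G=\frac12\partial_x^2+J$, and put
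\[
N=|\gamma|+\int(z^2\wedge1)\,\Pi(dz),\qquad\rho^2=\sum_{n\ge0}v(2^{-n})^2.
\]
Since $v$ is monotone, \eqref{dini} means that $\rho<\infty$. In this subsection functions depend on $(t,x)\in\RR^2$, and $J$ acts on $x$. The following estimate is proved in Appendix \ref{A1}.

\begin{lema}\label{bilin}
Let $g>0$ be smooth, with $g$ and all its derivatives bounded and integrable. Suppose that $\|(\partial_t-\frac12\partial_x^2+1)g\|_1\le2$. Then, for $h\in C_b^\infty(\RR^2)$,
\[
\Big|\int g\,Jh\Big|\le CN\|h\|_\infty+C\rho\Big(\int g\,(\partial_xh)^2\Big)^{1/2}.
\]
\end{lema}

\begin{prop}\label{TV}
If $N+\rho\le1$, then for every continuous boundary $f$, every $x>0$ and every Borel set $E$,
\[
\Big|\int_Ee^{-t}\kappa_x^f(dt)-\int_Ee^{-t}\omega_x^f(dt)\Big|\le C(N+\rho).
\]
\end{prop}

\begin{proof}
We first replace ruin by killing at a rate $V\in C_b^\infty(\RR^2)$, $V\ge0$. Let $\zeta$ be the killing time of $s\mapsto(t+s,x+X_s)$. For $\phi\in C_b^\infty(\RR^2)$ with $|\phi|\le1$, put
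\begin{align*}
h(t,x)&=\EE\big[e^{-\zeta}\phi(t+\zeta,x+X_\zeta)\big]\\
&=\EE\int_0^\infty e^{-s-\int_0^sV(t+u,x+X_u)du}\,(V\phi)(t+s,x+X_s)\,ds.
\end{align*}
Then $|h|\le1$, and $h\in C_b^\infty$ by differentiation under the integral. It solves
\[
(\partial_t+\mathcal G)h=(1+V)h-V\phi.
\]
Let $h^0$ be the same function for $B$.

Take a Gaussian probability density $F$ on $\RR^2$, and put
\[
g(t,x)=\EE\int_0^\infty e^{-s-\int_0^sV(t-u,x+B_u)du}\,F(t-s,x+B_s)\,ds.
\]
Then $(\partial_t-\frac12\partial_x^2+1+V)g=F$ and $\int(1+V)g=1$, so Lemma \ref{bilin} applies to $g$. Integration by parts gives
\begin{equation}\label{duh}
\int F\,(h-h^0)=\int g\,Jh.
\end{equation}

Next we bound $I=\int g\,(\partial_xh)^2$, which is finite. We have
\[
(\partial_t+\mathcal G)(h^2)\ge2h(\partial_t+\mathcal G)h+(\partial_xh)^2\ge(\partial_xh)^2-2V
\]
and
\[
\int g\,(\partial_t+\tfrac12\partial_x^2)(h^2)=\int h^2\big((1+V)g-F\big)\le1.
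\]
Lemma \ref{bilin}, applied to $h^2$, gives $I\le3+\int g\,J(h^2)\le3+CN+2C\rho\sqrt I$. Hence $I\le C$. By the same lemma, \eqref{duh} is at most $C(N+\rho)$ in absolute value. Letting $F$ concentrate at a point, we obtain $|h-h^0|\le C(N+\rho)$ everywhere, whatever $V$ is.

Finally, choose $V$ positive exactly on the open set $\{(t,x):x<f(t^+)\}$, and replace it by $nV$. As $n\to\infty$, the killing times from $(0,x)$ decrease to $\tau$, by right-continuity of the paths. The positions converge as well. So the laws of $(\tau,x+X_\tau)$, weighted by $e^{-\tau}$, differ for $X$ and $B$ by at most $C(N+\rho)$ in total variation. Evaluate them on $\{(t,f(t)):t\in E\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(i)]
For the rescaled process $2^kX_{4^{-k}t}$, we have $\rho^2=\sum_{n\ge k}v(2^{-n})^2$ and
\[
N\le2^{-k}|\gamma|+\int_{|z|\le1}(z^2\wedge2^{-k}|z|)\,\Pi(dz)+\int(z^2\wedge4^{-k})\,\Pi(dz).
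\]
Both tend to $0$ as $k\to\infty$. The scaling preserves Brownian motion and the class of boundaries. By Proposition \ref{TV}, there is $q=4^k$ such that
\begin{equation}\label{half}
\Big|\int_Ee^{-qt}\kappa_x^f(dt)-\int_Ee^{-qt}\omega_x^f(dt)\Big|\le\frac12\qquad\text{for all }f,\ x\text{ and }E.
\end{equation}

Suppose that $\kappa_x^f(E)>0$, and let $\Omega=\{\tau\in E,\ U_\tau=0\}$. Put $T_j=\inf\{t:U_t<1/j\}$. By quasi-left-continuity and Lemma \ref{touch}, we have $T_j\uparrow\tau$, and $U_{T_j}\to U_\tau$ when $\tau<\infty$. Moreover $T_j<\tau$ on $\Omega$. So $e^{-q\tau}1_\Omega$ is measurable with respect to $\bigvee_j\mathcal F_{T_j}$. By martingale convergence along $(T_j)$, the c\`adl\`ag martingale $\EE_x[e^{-q\tau}1_\Omega\mid\mathcal F_t]$ has left limit $e^{-q\tau}$ at $\tau$ on $\Omega$.

For rational $t<\tau$, this martingale equals $e^{-qt}p(t,U_t)$. Here $p(t,u)$ is the discounted probability of creeping in $E$ from surplus $u$ at time $t$. Hence $\PP_x(t<\tau,\ p(t,U_t)>\frac12)>0$ for some rational $t>0$. Since $U_t$ has a density, $\Gamma=\{u>0:p(t,u)>\frac12\}$ has positive Lebesgue measure.

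Apply \eqref{half} to the boundary $f(t+\cdot)-f(t)$. It shows that Brownian ruin in $E$ has positive probability from every $u\in\Gamma$ at time $t$. Lemma \ref{steer} gives $\omega_x^f(E)>0$. The same argument works with $X$ and $B$ exchanged.
\end{proof}

\subsection{Verification of Theorem \ref{T2}(ii)}

Let $f=W$ be a standard Brownian motion independent of $X$, with $W_t=0$ for $t<0$. The idea comes from Williams' time reversal \cite{Wi}. Seen backwards from a creeping time, $U$ resembles a three-dimensional Bessel process. The boundary carries a share of its drift, and this share depends on the variance of $X$ at the scale considered. We estimate the share from $W$ and $\tau$ alone.

Choose $r_0\le1$ with $v(r_0)\le1$, and let $\Pi_0$ be the restriction of $\Pi$ to $[-r_0,r_0]$. Define
\[
a(s)=\int\frac{sy^2}{s+y^2}\,\Pi_0(dy)\in[0,1],\qquad\varphi(s)=\frac{a(s)}{\sqrt s},\qquad D_\eps=\int_\eps^1\varphi(s)^2\,ds,
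\]
and
\[
m(s)=\Big(\frac{2}{\pi(2+a(s))s}\Big)^{1/2},\qquad m_0(s)=\frac1{\sqrt{\pi s}}.
\]
Since $a(s)\ge v(\sqrt s)/2$ for $s\le r_0^2$, the failure of \eqref{dini} implies $D_\eps\to\infty$ as $\eps\downarrow0$. Also,
\begin{equation}\label{gap}
\int_\eps^1\varphi(s)\big(m_0(s)-m(s)\big)\,ds\ge cD_\eps.
\end{equation}
Our statistic is
\[
\Theta_\eps(t)=\int_\eps^1\varphi(s)\,d_s(W_t-W_{t-s})-\int_\eps^1\varphi(s)m(s)\,ds.
\]
The first integral is defined by parts, so $\Theta_\eps$ is continuous in $t$. The next lemma is proved in Appendix \ref{A2}.

\begin{lema}\label{ito}
Let $Z=u+\widehat W+\widehat B+Y$ with independent terms. Here $\widehat W$ and $\widehat B$ are standard Brownian motions, and $Y$ is the centred pure jump L\'evy process with L\'evy measure $\Pi_0(-dy)$. Put
\[
T_0=\inf\{s:Z_s\le0\},\qquad\theta_s=\int_\eps^s\varphi\,d\widehat W-\int_\eps^s\varphi(r)m(r)\,dr.
\]
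For $h\in(0,1]$ and $\eta>0$ there is a constant $C_{h,\eta}$ such that
\[
\PP_u(T_0>h,\ |\theta_h|>\eta D_\eps)\le C_{h,\eta}\,u\,D_\eps^{-1/4}
\]
whenever $0<u\le\sqrt\eps$, $\eps<h$ and $D_\eps\ge1$. The same bound holds if $Y$ is replaced by $0$ and $m$ by $m_0$.
\end{lema}

\begin{proof}[Proof of Theorem \ref{T2}(ii)]
We work under the joint law of $X$ and $W$, and claim that
\begin{equation}\label{lln}
\Theta_\eps(\tau)/D_\eps\to0\quad\text{in probability on }\{\tau<\infty,\ U_\tau=0\}.
\end{equation}

\emph{Reduction.} For fixed $h$, we may replace $\Theta_\eps$ by $\Theta=\Theta_\eps-\Theta_h$, since $D_\eps\to\infty$. The variable $\Theta(t)$ only involves the increments of $W$ on $[t-h,t]$. By Lemma \ref{touch}, a creeping time lies inside a rational interval on which $X$ has no jump of absolute size greater than $r_0$. Apply the Markov property at the left end of such an interval, and change the drift of $X$ by the Cameron--Martin theorem. Convergence in probability is preserved under absolutely continuous changes of measure. It therefore suffices to prove \eqref{lln} when $X$ is centred with L\'evy measure $\Pi_0$, on the event $\{2h\le\tau\le1/h\}$, for each $x$ and $h$.

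\emph{Time reversal.} Fix $\eps$ and $\eta$, and let
\[
P=\PP_x\big(2h\le\tau\le1/h,\ U_\tau=0,\ |\Theta(\tau)|>\eta D_\eps\big).
\]
The process $U$ is a L\'evy process with Gaussian variance $2$. For small $y$, it therefore satisfies $\sup_{s\le y^2}|U_{\tau+s}-U_\tau|<y$ with conditional probability at least $c$. Since $\Theta$ is continuous,
\[
cP\le\liminf_{y\downarrow0}\frac1{y^2}\int_{2h}^{1+1/h}\PP_x\Big(\inf_{[t-h,t]}U>-y,\ U_t<y,\ |\Theta(t)|>\eta D_\eps\Big)\,dt.
\]
Given the increments of $X$ and $W$ on $[t-h,t]$, the variable $u=U_t+y$ has a density bounded by $h^{-1/2}$. The reversed increments turn $y+U_{(t-s)-}$, $0\le s\le h$, into the process $Z$ of Lemma \ref{ito}, with $\widehat W_s=W_t-W_{t-s}$ and $\theta_h=\Theta(t)$. So the integrand is at most
\[
h^{-1/2}\int_0^{2y}\PP_u(T_0>h,\ |\theta_h|>\eta D_\eps)\,du\le2h^{-1/2}C_{h,\eta}\,y^2D_\eps^{-1/4}.
\]
Thus $P\to0$ as $\eps\downarrow0$, which proves \eqref{lln}.

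\emph{Separation.} The same proof gives \eqref{lln} for $B$ in place of $X$, with $m_0$ in place of $m$. Choose $\eps_n\downarrow0$ along which both convergences are almost sure, and put
\[
E_W=\{t>0:\Theta_{\eps_n}(t)/D_{\eps_n}\to0\}.
\]
By Fubini's theorem, for almost every $W$ the measure $\kappa_x^W$ is carried by $E_W$. By \eqref{gap}, $\omega_x^W(E_W)=0$ for almost every $W$. Lemma \ref{steer} extends both statements to all $x$, and the measures are non-zero by Theorem \ref{T1}.
\end{proof}

\section{Examples}\label{S4}

\subsection*{Case 1: completely monotone claims}

Let $X$ be spectrally negative with $\sigma>0$. For $p>1$, let the claims have the completely monotone L\'evy density
\[
\int_e^\infty e^{-\lambda z}\lambda^2(\log\lambda)^{-p}\,d\lambda\ \sim\ 2z^{-3}\big(\log(1/z)\big)^{-p},\qquad z\downarrow0.
\]
Then $v(r)\sim\frac2{p-1}(\log(1/r))^{1-p}$. For every $p>1$, the process creeps through every continuous boundary. For $p>3/2$, the creeping time always has the null sets of the Brownian ruin time.

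For $1<p\le3/2$ and almost every Brownian boundary, there is a set of dates on which all creeping ruin occurs and on which the Gaussian part alone is never ruined. A salvage value paid on these dates has positive expectation, although the model without claims values it at zero.

\subsection*{Case 2: no Gaussian part}

Let $\sigma=0$. Let $\Pi$ have density $z^{-1-\alpha}$ on $(0,\infty)$ and $|z|^{-1-\alpha'}$ on $(-\infty,0)$, with $1<\alpha<2$ and $0<\alpha'<2$. Then \eqref{D} holds, and $A(y)$ is of order $y^{2-\alpha}$ near $0$. So \eqref{V} holds exactly when $\alpha'<\alpha$. In that case $X$ creeps through every continuous boundary from every initial capital. This includes $1\le\alpha'<\alpha$, where the claims are not summable.

\section{Conclusion}\label{S5}

For a L\'evy process of unbounded variation, creeping through levels survives every continuous deterministic motion of the boundary, for almost every initial capital. When there is a Gaussian part, it determines the null sets of the creeping time for all boundaries exactly under \eqref{dini}. In this sense \eqref{dini} marks the range in which creeping ruin can be attributed to volatility alone.

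We have not decided whether the exceptional initial capitals in Theorem \ref{T1} can occur when \eqref{D} fails. Nor do we describe the rough boundaries through which a process creeps when \eqref{V} fails.

\section*{Appendix}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand\thesubsection{A.\arabic{subsection}}
\renewcommand\theequation{A.\arabic{equation}}

\subsection{Proof of Lemma \ref{bilin}}\label{A1}

Write $\partial=\partial_x$. Convolutions are taken in $x$, and norms in $L^1(\RR^2)$. Let $p_s$ be the centred Gaussian density of variance $s$, and put $P_sg(t,\cdot)=e^{-s}p_s*g(t-s,\cdot)$. With $w=(\partial_t-\frac12\partial^2+1)g$, we have
\begin{equation}\label{rep}
g=\int_0^\infty P_uw\,du,\qquad g-P_sg=\int_0^sP_uw\,du.
\end{equation}
In particular $\|g\|_1+\|\partial g\|_1\le C$.

\emph{Two smoothings.} Fix a smooth, even, compactly supported probability density $k$ of variance $1$, and let $k_s(x)=s^{-1/2}k(x/\sqrt s)$. For $n\ge0$ and $s=4^{-n}$, define
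\[
G_n=P_sg,\qquad H_n(t,\cdot)=e^{-s}k_s*g(t-s,\cdot).
\]
The moments of $k_s-p_s$ up to order two vanish. Taylor's formula gives
\[
\|\partial^j(k_s-p_s)*p_u\|_{L^1(\RR)}\le Cs^{-j/2}\min\{1,(s/u)^{3/2}\},\qquad j=0,1.
\]
Also $\|\partial^3k_s*p_u\|_{L^1(\RR)}\le C(s+u)^{-3/2}$. Inserting these bounds in \eqref{rep}, we obtain, for $j=0,1$,
\begin{equation}\label{L1}
\|\partial^j(g-G_n)\|_1+\|\partial^j(g-H_n)\|_1\le C2^{(j-2)n},\qquad\|\partial^3H_n\|_1\le C2^n.
\end{equation}
Since $p_1$ is bounded below on the support of $k$, we also have the pointwise bounds
\begin{equation}\label{pt}
|\partial^jH_n|\le C2^{jn}G_n,\qquad j=1,2.
\end{equation}

\emph{Reduction to second derivatives.} Let $J^*$ be the adjoint of $J$. The drift and the jumps with $|z|>1$ contribute at most $CN$ to $\|J^*g\|_1$. For $2^{-n-1}<|z|\le2^{-n}$, replace $g$ by $H_n$ and apply Taylor's formula. By \eqref{L1},
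\[
\big\|g(\cdot,\cdot-z)-g+z\,\partial g-\tfrac12z^2\partial^2H_n\big\|_1\le Cz^2.
\]
Hence, with $b_n=v(2^{-n})-v(2^{-n-1})$,
\begin{equation}\label{red}
\Big\|J^*g-\frac12\sum_{n\ge0}b_n\partial^2H_n\Big\|_1\le CN.
\end{equation}

\emph{The region where $g$ is small.} Let $\psi$ be smooth with values in $[0,1]$, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\infty)$. Put $\psi_n=\psi(g/G_n)$ and $\Omega_n=\{g\le G_n/2\}$. On $\Omega_n$ we have $G_n\le2(G_n-g)$, so $\int_{\Omega_n}G_n\le C4^{-n}$.

Both $1-\psi_n$ and $\partial\psi_n$ vanish outside $\Omega_n$, and $|\partial\psi_n|\le C(|\partial g|+|\partial G_n|)/G_n$. By \eqref{pt}, we get $\|(1-\psi_n)\partial H_n\|_1\le C2^{-n}$ and
\[
\big\|\partial\big((1-\psi_n)\partial H_n\big)\big\|_1\le C\int_{\Omega_n}\big(4^nG_n+2^n|\partial g|+2^n|\partial G_n|\big)\le C.
\]
In the last step we replaced $\partial g$ and $\partial G_n$ by $\partial H_n$ using \eqref{L1}, and applied \eqref{pt} again. Since $\sum b_n\le N$, \eqref{red} and an integration by parts give
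\begin{equation}\label{Psi}
\Big|\int g\,Jh\Big|\le CN\|h\|_\infty+\int|\partial h|\,|\Xi|,\qquad\Xi=\sum_{n\ge0}b_n\psi_n\partial H_n.
\end{equation}

\emph{The remaining term.} Put $E_0=\psi_0\partial H_0$, and $E_n=\psi_n\partial H_n-\psi_{n-1}\partial H_{n-1}$ for $n\ge1$. Since $\psi_nG_n\le4g$, \eqref{pt} gives $|E_n|\le C2^ng$. By \eqref{L1} and the bound on $(1-\psi_n)\partial H_n$, we have $\|E_n\|_1\le C2^{-n}$. Summation by parts gives $\Xi=\sum_nv(2^{-n})E_n$. Therefore
\[
\int\frac{\Xi^2}{g}\le2\sum_{j\le n}v(2^{-j})v(2^{-n})\int\frac{|E_j||E_n|}{g}\le C\sum_{j\le n}2^{j-n}v(2^{-j})v(2^{-n})\le C\rho^2.
\]
The Cauchy--Schwarz inequality in \eqref{Psi} completes the proof.\qed

\subsection{Proof of Lemma \ref{ito}}\label{A2}

Write $\widehat\Pi(dy)=\Pi_0(-dy)$, and let $\mathcal L$ be the generator of $Z$.

\emph{A superharmonic function.} Define $V=0$ on $(-\infty,0]$ and
\[
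V'(z)=1+\int(|y|-z)_+^2\,\widehat\Pi(dy)\in[1,2],\qquad z>0.
\]
Then $z\le V(z)\le2z$ for $z>0$, and $V''=-2\Lambda$, where $\Lambda(z)=\int(|y|-z)_+\widehat\Pi(dy)$. The extension of $V$ to the negative half-line with slope $V'(0+)\le2$ is concave. Hence the jump part of $\mathcal LV(z)$ is at most $2\Lambda(z)$. The Gaussian part is $V''$, so $\mathcal LV\le0$ on $(0,\infty)$. It follows that $\EE_u[Z_s;T_0>s]\le2u$.

\emph{Estimates for the killed process.} Both $Z_s^+$ and $1_{\{T_0>s\}}$ increase with the increments of $Z$. By Harris's inequality, applied on a time grid and passed to the limit, they are positively correlated. Since $\EE_uZ_s^+\ge c\sqrt s$, we get $\PP_u(T_0>s)\le Cu/\sqrt s$.

The Markov property at $s/2$ then bounds the density of $Z_s$ on $\{T_0>s\}$ by $Cu/s$. For $u\le\sqrt s$, optional stopping gives
\[
\EE_u[Z_s^2;T_0>s]\le u^2+3\EE_u[T_0\wedge s]\le Cu\sqrt s.
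\]
Altogether,
\begin{equation}\label{mom}
\EE_u\big[(Z_s/\sqrt s)^{-1/2}+(Z_s/\sqrt s)^2;\ T_0>s\big]\le Cu/\sqrt s,\qquad u\le\sqrt s.
\end{equation}

\emph{A corrector.} Let $\chi=0$ on $(-\infty,0]$ and, for $w>0$,
\[
\chi'(w)=\frac2{w^2}\Big[1-\sqrt{2/\pi}\,\Big(w+\int_0^\infty e^{-wr-r^2/2}\,dr\Big)\Big].
\]
The bracket vanishes to second order at $0$. We have $|\chi^{(j)}(w)|\le C(1+w)^{-j}$ for $j=1,2,3$, and differentiation shows that
\begin{equation}\label{ode}
\tfrac12\chi''+\Big(\frac1w-\frac w2\Big)\chi'+\frac1w=\sqrt{2/\pi}.
\end{equation}
Put $\sigma_s^2=2+a(s)$ and
\[
k(s,z)=\frac{a(s)}{\sigma_s}\,\chi\Big(\frac z{\sigma_s\sqrt s}\Big),\qquad\Delta k=k(s,z+y)-k(s,z).
\]
For $z>0$, with subscripts denoting derivatives,
\begin{equation}\label{kb}
|k_z|+z|k_{zz}|+z^2|k_{zzz}|\le C\varphi,\qquad|\Delta k|\le C\varphi\min\{|y|,\,s^{1/4}|y|^{1/2}\}.
\end{equation}

Let $\Psi(\theta)=(D_\eps+\theta^2)^{1/2}$, so that $|\Psi'|\le1$ and $|\Psi''|\le D_\eps^{-1/2}$. Apply It\^o's formula to
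\[
F_s=V(Z_s)\,\Psi\big(\theta_s+k(s,Z_s)\big),\qquad\eps\le s<T_0\wedge h,
\]
and expand $\Psi$ to first order in the jump term. At $Z_s=z$, the drift of $F$ is at most
\begin{equation}\label{drift}
\Psi\,\mathcal LV+|\mathcal E|+CD_\eps^{-1/2}\varphi^2\,(z+\sqrt s),
\end{equation}
where
\begin{gather*}
\mathcal E=V\partial_sk+Vk_{zz}+2V'k_z+\varphi V'-\varphi mV+\int j(y)\,\widehat\Pi(dy),\\
j(y)=V(z+y)\,\Delta k-yV(z)k_z.
\end{gather*}
The last term of \eqref{drift} comes from $\Psi''$. Indeed, by \eqref{kb}, both $V(\varphi^2+k_z^2)$ and $\int V(z+y)(\Delta k)^2\,\widehat\Pi(dy)$ are at most $C\varphi^2(z+\sqrt s)$.

\emph{The error term.} Put
\[
e(r)=\int y^2\min\Big\{\frac{|y|}r,\frac r{|y|}\Big\}^{1/2}\widehat\Pi(dy),\qquad\xi=\frac z{\sqrt s},\qquad\bar e=\Big(\xi+\frac1\xi\Big)^{1/2}e(\sqrt s).
\]
Then $\int_0^\infty e(r)\,dr/r\le4$ and $e(z)\le\bar e$. Comparing integrands, we find that $sa'(s)\le e(\sqrt s)$ and that each of
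\[
\Big|\frac{V(z)}z-V'(z)\Big|,\qquad V'(z/2)-V'(2z),\qquad\Big|a(s)-\int_{|y|\le z/2}y^2\,\widehat\Pi(dy)\Big|
\]
is at most $C\bar e$.

For $|y|\le z/2$, Taylor's formula and \eqref{kb} give
\[
j(y)=y^2\big(V'k_z+\tfrac12Vk_{zz}\big)+O\big(\varphi y^2(\bar e+|y|/z)\big).
\]
For $|y|>z/2$, \eqref{kb} gives
\[
|j(y)|\le C\varphi y^2\min\big\{1,\big((z+\sqrt s)/|y|\big)^{1/2}\big\},
\]
and the integral of this bound over $|y|>z/2$ is at most $C\varphi\bar e$. Consequently
\[
\mathcal E=V\Big[\partial_sk+\sigma_s^2\Big(\frac{k_z}z+\frac{k_{zz}}2\Big)+\frac\varphi z-\varphi m\Big]+O(\varphi\bar e).
\]
By \eqref{ode}, the bracket reduces to the terms of $\partial_sk$ that contain $a'(s)$. These are at most $Ca'(s)(1+\xi)$. Hence
\[
|\mathcal E|\le Cs^{-1/2}e(\sqrt s)\,(\xi^{-1/2}+\xi^2).
\]
By \eqref{mom},
\[
\int_\eps^h\EE_u[|\mathcal E|;T_0>s]\,ds\le Cu\int_0^1e(\sqrt s)\,\frac{ds}s\le Cu.
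\]

\emph{End of the proof.} The first term of \eqref{drift} is non-positive. By \eqref{mom}, the last term contributes at most $CuD_\eps^{1/2}$ over $[\eps,h]$. Since $|k|\le C\xi$, \eqref{mom} also gives $\EE_u[F_\eps;T_0>\eps]\le CuD_\eps^{1/2}$. Stop $Z$ on leaving $(1/n,n)$, let $n\to\infty$ and apply Fatou's lemma. We obtain $\EE_u[F_h;T_0>h]\le CuD_\eps^{1/2}$, and therefore
\[
\EE_u\big[Z_h|\theta_h|;\ T_0>h\big]\le CuD_\eps^{1/2}.
\]
The event $\{T_0>h,\ Z_h\le D_\eps^{-1/4}\}$ has probability at most $Cuh^{-1}D_\eps^{-1/4}$, by the density bound. By Markov's inequality, the rest of $\{T_0>h,\ |\theta_h|>\eta D_\eps\}$ has probability at most $Cu\eta^{-1}D_\eps^{-1/4}$.

When $Y=0$, take $V(z)=z^+$ and $\sigma_s^2=2$, and keep the same $a$, $\varphi$ and $e$. Only the terms containing $a'(s)$ then remain in $\mathcal E$, and the proof is unchanged.\qed

\begin{thebibliography}{99}

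\bibitem{CP} L.~Chaumont and T.~Pellas. Creeping of L\'evy processes through curves. arXiv:2205.06865.

\bibitem{DG} F.~Dufresne and H.~U. Gerber. Risk theory for the compound Poisson process that is perturbed by diffusion. \emph{Insurance Math. Econom.} 10 (1991), 51--59.

\bibitem{FJK} E.~B. Fabes, D.~S. Jerison and C.~E. Kenig. Necessary and sufficient conditions for absolute continuity of elliptic-harmonic measure. \emph{Ann. of Math.} 119 (1984), 121--141.

\bibitem{GM} P.~S. Griffin and R.~A. Maller. The time at which a L\'evy process creeps. \emph{Electron. J. Probab.} 16 (2011), 2182--2202.

\bibitem{Ka} S.~Kakutani. On equivalence of infinite product measures. \emph{Ann. of Math.} 49 (1948), 214--224.

\bibitem{KW} R.~Kaufman and J.-M. Wu. Singularity of parabolic measures. \emph{Compositio Math.} 40 (1980), 243--250.

\bibitem{Ky} A.~E. Kyprianou. \emph{Fluctuations of L\'evy Processes with Applications}. Second edition, Springer, 2014.

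\bibitem{KL} A.~E. Kyprianou and R.~L. Loeffen. Refracted L\'evy processes. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 46 (2010), 24--44.

\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{Lo} R.~L. Loeffen. An optimal dividends problem with a terminal value for spectrally negative L\'evy processes with a completely monotone jump density. \emph{J. Appl. Probab.} 46 (2009), 85--98.

\bibitem{LR} R.~L. Loeffen and J.-F. Renaud. De Finetti's optimal dividends problem with an affine penalty function at ruin. \emph{Insurance Math. Econom.} 46 (2010), 98--108.

\bibitem{Mi} P.~W. Millar. Exit properties of stochastic processes with stationary independent increments. \emph{Trans. Amer. Math. Soc.} 178 (1973), 459--479.

\bibitem{Pa} H.~Park. Fatou's theorem for subordinate Brownian motions with Gaussian components on $C^{1,1}$ open sets. arXiv:1512.07868.

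\bibitem{Sa} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem{Si} T.~Simon. Sur les petites d\'eviations d'un processus de L\'evy. \emph{Potential Anal.} 14 (2001), 155--173.

\bibitem{Vi} V.~Vigon. Votre L\'evy rampe-t-il? \emph{J. London Math. Soc.} 65 (2002), 243--256.

\bibitem{Wi} D.~Williams. Path decomposition and continuity of local time for one-dimensional diffusions, I. \emph{Proc. London Math. Soc.} 28 (1974), 738--768.

\bibitem{Zhu} C.~Zhu. Optimality of threshold strategies for spectrally negative L\'evy processes and a positive terminal value at creeping ruin. arXiv:2107.06841.

\end{thebibliography}

\end{document}
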